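# Counterfactual Bounds over Large Neighborhoods: A Short Proof of Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christensen and Connault (2023) bound counterfactuals over divergence neighborhoods of a reference distribution and prove that the bounds tend to the sharp nonparametric bounds as the neighborhoods grow. This paper gives a half-page proof that uses only dominated convergence and linear algebra. The proof replaces any density by a bounded one with exactly the same moments, built from finitely many of its own truncations. It needs no constraint qualification and no boundedness of the counterfactual, and it recovers the whole identified set. A separate elementary argument derives the dual form of the bounds without Orlicz spaces.

## 1 Introduction

A structural model is usually completed by choosing a distribution $F_*$ for its latent variables, and its policy predictions may depend on that choice. Christensen and Connault (2023), henceforth CC, measure this dependence. They compute the extreme values of a counterfactual over all distributions that satisfy the model's moment conditions and lie within divergence $\delta$ of $F_*$. Their Theorem 2.1 connects this exercise to partial identification: as $\delta\to\infty$, the extreme values converge to the sharp nonparametric bounds. (References to CC follow the version of May 25, 2022, including its online appendices.)

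The difficulty is that a distribution satisfying the model may have infinite divergence from $F_*$. Truncating its density makes the divergence finite but disturbs the moment conditions. CC get around this by deriving duals of two infinite-dimensional programs and showing that the duals agree under a constraint qualification.

This paper repairs the truncation directly. The moment vectors of the truncated densities span a finite-dimensional space, which must contain their limit. The error caused by truncating at a high level is therefore a small linear combination of the moment vectors at a few fixed lower levels. Adding the same combination of those lower truncations removes the error. The result is nonnegative because the high truncation dominates the lower ones.

This proves CC's theorem, with a stronger conclusion and fewer hypotheses, and without duality. Since duality is what makes the bounds computable, I also give a short, independent proof of CC's dual representation, their Proposition 2.1. I do not revisit their results on estimation and inference.

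**Related literature.** Truncating a density and then correcting its moments is an idea of Borwein and Lewis (1991, Theorem 2.9); see also Ambrozie (2011, Lemma 1). Their argument assumes that the moment functions are linearly independent on every set of positive measure. That bounded densities suffice without this assumption is also known: it follows from the description of convex cores in Csiszár and Matúš (2001). CC themselves use truncation, without correction, in their Lemma E.1. The statement of Lemma 2.1 below is thus not new. The contribution is its proof, which uses the truncations themselves as the corrections, together with the observation that the lemma replaces the whole of CC's argument.

The proof of the dual representation assembles classical devices. Its convergence argument is that of Csiszár (1975) for information projections. Csiszár and Matúš (2012) give a general treatment of such minimization problems without a constraint qualification.

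**Outline.** Section 2 states the main result and Section 3 the dual representation. Section 4 compares the proof with the alternatives, and Section 5 concludes. Appendix A contains the proofs.

## 2 Main Result

Section 2.1 recalls CC's framework, Section 2.2 states the moment-matching lemma, and Section 2.3 states the theorem.

### 2.1 Setup

A latent vector $U$ takes values in $\mathcal U$ and has distribution $F$. A parameter $\theta\in\Theta$ is restricted by

$$
\begin{aligned}
\mathbb E^F[g_1(U,\theta)]&\le P_1, & \mathbb E^F[g_2(U,\theta)]&=P_2,\\
\mathbb E^F[g_3(U,\theta)]&\le 0, & \mathbb E^F[g_4(U,\theta)]&=0,
\end{aligned}\tag{1}
$$

where $g_i$ has finite dimension $d_i$. The counterfactual is the scalar $\mathbb E^F[k(U,\theta)]$. CC's auxiliary parameter $\gamma$ is held fixed and omitted from the notation. Put

$$
g=(g_1,g_2,g_3,g_4),\qquad \vec P=(P_1,P_2,0,0),\qquad
\mathcal C=\mathbb R_+^{d_1}\times\{0\}^{d_2}\times\mathbb R_+^{d_3}\times\{0\}^{d_4},
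$$

so that (1) reads $\vec P-\mathbb E^F[g(U,\theta)]\in\mathcal C$. Write $\mathbb E_*$ for expectation under $F_*$ and $a\wedge b$ for $\min\{a,b\}$.

Let $\phi:[0,\infty)\to[0,\infty)$ be convex. For $0<\delta<\infty$, the neighborhood of size $\delta$ is

$$
\mathcal N_\delta=\{F\ll F_*:\ \mathbb E_*[\phi(\mathrm dF/\mathrm dF_*)]\le\delta\}.
$$

Call $(\theta,F)$ *admissible* if $k(\cdot,\theta)$ and $g(\cdot,\theta)$ are $F$-integrable and (1) holds. Given a $\sigma$-finite measure $\mu$ on $\mathcal U$, define

$$
\begin{aligned}
\mathcal K_\delta&=\{\mathbb E^F[k(U,\theta)]:(\theta,F)\text{ is admissible and }F\in\mathcal N_\delta\},\\
\mathcal K&=\{\mathbb E^F[k(U,\theta)]:(\theta,F)\text{ is admissible and }F\ll\mu\}.
\end{aligned}
$$

The set $\mathcal K$ is the nonparametric identified set. The sensitivity bounds are $\underline\kappa_\delta=\inf\mathcal K_\delta$ and $\overline\kappa_\delta=\sup\mathcal K_\delta$, where $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

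CC work under the following condition, which the main result below does not require. Let $\phi^\star(x)=\sup_{s\ge0}(sx-\phi(s))$ and $\psi(x)=\phi^\star(x)-x$.

**Assumption Φ.**

(i) *$\phi$ is strictly convex and is continuously differentiable on $(0,\infty)$, with $\phi(1)=\phi'(1)=0$, $\lim_{x\to\infty}\phi(x)/x=\infty$, and $\lim_{x\to\infty}x\phi'(x)/\phi(x)<\infty$.*

(ii) *$\mathbb E_*[\psi(c|f|)]<\infty$ for every $c>0$, every $\theta\in\Theta$, and every entry $f$ of $(k(\cdot,\theta),g(\cdot,\theta))$.*

### 2.2 Approach

At a fixed $\theta$, the model and the counterfactual depend on $F$ only through finitely many expectations. It is enough to reproduce these inside some neighborhood.

**Lemma 2.1.** *Suppose that $F\ll F_*$ and that $h:\mathcal U\to\mathbb R^p$ is $F$-integrable. Then there is a distribution $\tilde F\ll F_*$ with bounded density such that $h$ is $\tilde F$-integrable and $\mathbb E^{\tilde F}[h]=\mathbb E^F[h]$.*

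With $m=\mathrm dF/\mathrm dF_*$, the density constructed in the proof has the form

$$
\tilde m=m\wedge n+\sum_{j\in J}c_j\,(m\wedge j),\qquad J\subseteq\{1,\dots,n\},\qquad \sum_{j\in J}|c_j|\le1. \tag{2}
$$

### 2.3 Nonparametric Bounds on Counterfactuals

**Theorem 2.1.** *Suppose that $\phi:[0,\infty)\to[0,\infty)$ is convex and that $\mu$ and $F_*$ have the same null sets. Then*

$$
\mathcal K=\bigcup_{\delta>0}\mathcal K_\delta .
$$

*In particular, $\underline\kappa_\delta\downarrow\inf\mathcal K$ and $\overline\kappa_\delta\uparrow\sup\mathcal K$ as $\delta\to\infty$.*

CC's Theorem 2.1 asserts the two limits under three further hypotheses:

- Assumption Φ holds.
- Each $k(\cdot,\theta)$ is $\mu$-essentially bounded.
- The identified set for $\theta$ is *S-regular*. This means that each sharp bound can be approached along parameter values at which $\vec P$ lies in the relative interior of $\mathcal G(\theta)+\mathcal C$. Here $\mathcal G(\theta)$ is the set of values of $\mathbb E^F[g(U,\theta)]$ over distributions of finite divergence.

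**Remark 2.1.** Under CC's hypotheses, the objects defined above coincide with theirs, so Theorem 2.1 contains their result. The only thing to check is that the integrability in the definition of admissibility excludes nothing.

For $\mathcal K$, CC also require $g$ to be integrable, and a $\mu$-essentially bounded $k$ is integrable under any $F\ll\mu$. For $\mathcal K_\delta$, taking $s=2$ in the definition of $\phi^\star$ gives $x\le\psi(x)+\phi(2)$, and so $\phi^\star\le2\psi+\phi(2)$. For every entry $f$ of $(k,g)$, every $m\ge0$ and every $c>0$, we therefore have

$$
c\,m|f|\le\phi(m)+\phi^\star(c|f|),\qquad \mathbb E_*[\phi^\star(c|f|)]<\infty. \tag{3}
$$

Hence $k$ and $g$ are integrable under every $F\in\mathcal N_\delta$.

**Remark 2.2.** If a sharp bound is attained, then it equals the corresponding sensitivity bound for all sufficiently large finite $\delta$. Like CC's theorem, Theorem 2.1 gives no rate of convergence.

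**Remark 2.3.** The density (2) is a function of $m$, so $\tilde F$ is invariant under any group of transformations that preserves both $F$ and $F_*$. When $F_*$ is invariant, the same proof therefore covers the symmetry and exchangeability restrictions of CC's Appendix A.1, imposed on both $\mathcal K$ and $\mathcal K_\delta$.

S-regularity can fail in simple models.

**Example 2.1 (A choice that is never observed).** Let $F_*=N(0,1)$, let $\mu$ be Lebesgue measure, and let $\Theta=[-1,1]$. A consumer buys when $U\le\theta$, and no purchases are observed, so $\mathbb E^F[\mathbf 1\{U\le\theta\}]=0$. The counterfactual is demand after a subsidy, with $k(U,\theta)=\mathbf 1\{U\le\theta+1\}$.

Here $\mathcal G(\theta)=[0,1]$ and $\vec P=0$ for every $\theta$, so S-regularity fails. Theorem 2.1 still applies. We have $\mathcal K=[0,1]$, and its endpoints are reached at finite $\delta$ by conditioning $F_*$ on $(\theta+1,\infty)$ and on $(\theta,\theta+1]$. $\square$

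## 3 Dual Formulation

This section is independent of Theorem 2.1. Fix $\theta$ and drop it from the notation. Let $\underline K_\delta$ and $\overline K_\delta$ be the infimum and supremum of $\mathbb E^F[k]$ over those $F\in\mathcal N_\delta$ that satisfy (1). Let $\Lambda=\mathbb R_+^{d_1}\times\mathbb R^{d_2}\times\mathbb R_+^{d_3}\times\mathbb R^{d_4}$.

As is usual for divergences, $\phi(0)$ is here understood to equal $\lim_{x\downarrow0}\phi(x)$. CC use this convention implicitly when they write $\phi^{\star\star}=\phi$. The result needs it, since raising $\phi(0)$ changes $\mathcal N_\delta$ but not $\phi^\star$.

**Proposition 3.1 (CC, Proposition 2.1).** *Under Assumption Φ,*

$$
\underline K_\delta=\sup_{\eta>0,\ \zeta\in\mathbb R,\ \lambda\in\Lambda}\Big\{-\eta\,\mathbb E_*\Big[\phi^\star\Big(-\frac{k+\zeta+\lambda'g}{\eta}\Big)\Big]-\eta\delta-\zeta-\lambda'\vec P\Big\}, \tag{4}
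$$

$$
\overline K_\delta=\inf_{\eta>0,\ \zeta\in\mathbb R,\ \lambda\in\Lambda}\Big\{\eta\,\mathbb E_*\Big[\phi^\star\Big(\frac{k-\zeta-\lambda'g}{\eta}\Big)\Big]+\eta\delta+\zeta+\lambda'\vec P\Big\}. \tag{5}
$$

*The right side of (4) is $+\infty$, and that of (5) is $-\infty$, exactly when no $F\in\mathcal N_\delta$ satisfies (1).*

The proof separates a point from a closed convex set in Euclidean space. This single step handles feasible and infeasible problems together and gives $\eta>0$ directly. Orlicz spaces, weak topologies and the condition on $x\phi'(x)/\phi(x)$ are not used.

## 4 Comparison with Other Approaches

**The original proof.** CC first reduce Theorem 2.1 to a program over all distributions of finite divergence (Lemma B.1). They dualize that program in paired Orlicz spaces (Lemma B.2, using Appendices F and G.2). They dualize the nonparametric program using Fenchel's theorem and an interchange of infimum and integral (Lemma B.3). They then show that the two constraint qualifications are equivalent (Lemma E.1) and invoke S-regularity. Lemma 2.1 replaces everything after the first reduction.

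I know of no other published proof of CC's theorem. Two older lines of argument bear on Lemma 2.1, however, and they are the fairer benchmark.

**Correction on a fixed set.** The Borwein–Lewis argument, as given by Ambrozie (2011), chooses a set $A$ on which $m$ is bounded away from zero. It shows that $y\mapsto\int_A yh\,\mathrm dF_*$ maps $L^\infty(A)$ onto $\mathbb R^p$, and then selects uniformly small preimages of the truncation errors. Surjectivity comes from linear independence on sets of positive measure. That hypothesis fails whenever some moment function is the indicator of a nontrivial event, as in CC's three leading examples. Construction (2) needs no such set and no surjectivity, because the error lies in the span of the corrections automatically.

**Convex geometry.** One can apply the convex-core theorem of Csiszár and Matúš (2001) to the law of $h$ under $F_*$. Alternatively, one can write $F$ as a countable mixture of its conditional laws on the sets $\{n-1<m\le n\}$. The lemma then follows because a convergent countable convex combination in $\mathbb R^p$ equals a finite one (Rubin and Wesler, 1958).

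These routes are short only because the cited theorem does the work. The usual proof of the second fact uses a supporting hyperplane and induction on the dimension; see, e.g., Ararat and Cetin (2022, Section 5). The proof of Lemma 2.1 below uses no separation theorem and no induction, and it does not distinguish interior from boundary points.

## 5 Conclusion

Divergence neighborhoods exhaust the nonparametric identified set because any finite list of moments can be matched exactly with a bounded likelihood ratio. A finite combination of truncations provides the match. This yields CC's sharpness theorem for every finite convex $\phi$, without duality or a constraint qualification.

## Appendix A: Proofs of Main Results

### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** Let $m=\mathrm dF/\mathrm dF_*$, and append the constant function $1$ to $h$. By dominated convergence,

$$
v_n:=\mathbb E_*[(m\wedge n)h]\ \longrightarrow\ v:=\mathbb E_*[mh].
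$$

Choose a finite set $J\subset\mathbb N$ such that $(v_j)_{j\in J}$ is a basis of $\operatorname{span}\{v_1,v_2,\dots\}$. This finite-dimensional space is closed, so it contains $v$. Coordinates in a basis are continuous, so

$$
v-v_n=\sum_{j\in J}c_{nj}v_j,\qquad\text{with }c_{nj}\to0\text{ as }n\to\infty .
$$

Fix $n\ge\max J$ with $\sum_{j\in J}|c_{nj}|\le1$, and set

$$
\tilde m=m\wedge n+\sum_{j\in J}c_{nj}\,(m\wedge j).
$$

Since $0\le m\wedge j\le m\wedge n$ for $j\in J$, we have $0\le\tilde m\le2(m\wedge n)$. Thus $\tilde m$ is bounded, $\tilde mh$ is integrable, and

$$
\mathbb E_*[\tilde mh]=v_n+(v-v_n)=v.
$$

The appended coordinate gives $\mathbb E_*[\tilde m]=1$. Take $\mathrm d\tilde F=\tilde m\,\mathrm dF_*$. $\blacksquare$

**Proof of Theorem 2.1.** Every $F\in\mathcal N_\delta$ satisfies $F\ll F_*\ll\mu$, so $\mathcal K_\delta\subseteq\mathcal K$.

Conversely, let $(\theta,F)$ be admissible with $F\ll\mu$, so that $F\ll F_*$. Apply Lemma 2.1 to $h=(k(\cdot,\theta),g(\cdot,\theta))$. Then $(\theta,\tilde F)$ is admissible and gives the same counterfactual. If $B$ bounds the density of $\tilde F$, convexity of $\phi$ gives $\tilde F\in\mathcal N_\delta$ for all $\delta\ge\max\{\phi(0),\phi(B)\}$.

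Hence $\mathcal K=\bigcup_\delta\mathcal K_\delta$. The limits follow because the sets $\mathcal K_\delta$ increase with $\delta$. $\blacksquare$

### A.2 Proofs for Section 3

Let $h=(k,1,g)$, and let $\mathcal M$ be the convex set of measurable $m\ge0$ with $Q(m):=\mathbb E_*[\phi(m)]<\infty$. Since $\phi(x)/x\to\infty$, the function $\phi^\star$ is finite, and (3) also holds for $f=1$. In particular, $mh$ is integrable for each $m\in\mathcal M$, and $\mathbb E_*[mh]$ stays bounded when $Q(m)$ does.

**Lemma A.1.** *Suppose that Assumption Φ holds and that $(b,y)$ lies in the closure of $\{(Q(m),\mathbb E_*[mh]):m\in\mathcal M\}$. Then some $m\in\mathcal M$ has $Q(m)\le b$ and $\mathbb E_*[mh]=y$.*

**Proof of Lemma A.1.** The sets $\mathcal M_n=\{m\in\mathcal M:\|\mathbb E_*[mh]-y\|\le1/n\}$ are nonempty, convex and decreasing. The numbers $\beta_n=\inf_{\mathcal M_n}Q$ increase to a limit $\beta\le b$. Choose $m_n\in\mathcal M_n$ with $Q(m_n)\le\beta_n+1/n$.

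Let $\rho(s,t)=\phi(s)+\phi(t)-2\phi(\frac{s+t}2)\ge0$. For $l\ge n$, the midpoint of $m_n$ and $m_l$ lies in $\mathcal M_n$, so

$$
\mathbb E_*[\rho(m_n,m_l)]\le\beta-\beta_n+2/n .
$$

Given $R>\varepsilon>0$, continuity and strict convexity of $\phi$ imply that $\rho$ has a minimum $r>0$ on $\{(s,t)\in[0,R]^2:|s-t|\ge\varepsilon\}$. By Markov's inequality,

$$
F_*(|m_n-m_l|\ge\varepsilon)\le\frac{\beta-\beta_n+2/n}{r}+\frac{2\sup_j\mathbb E_*[m_j]}{R}.
$$

Letting $n\to\infty$ and then $R\to\infty$ shows that $(m_n)$ is Cauchy in probability. A subsequence therefore converges almost surely to some $m\ge0$, and Fatou's lemma gives $Q(m)\le b$.

For each entry $f$ of $h$, each event $A$ and each $c>0$, (3) gives

$$
\mathbb E_*[m_n|f|\mathbf 1_A]\le\frac{b+1}{c}+\frac{\mathbb E_*[\phi^\star(c|f|)\mathbf 1_A]}{c}.
$$

Taking $c$ large and then $F_*(A)$ small shows that $(m_nf)$ is uniformly integrable. Expectations therefore converge along the subsequence, and $\mathbb E_*[mh]=y$. $\blacksquare$

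**Proof of Proposition 3.1.** Replacing $k$ by $-k$ turns (4) into (5). The last assertion follows from (4) and (5), since $k$ is integrable under every $F\in\mathcal N_\delta$. It remains to prove (4). For $\eta>0$, $\zeta\in\mathbb R$ and $\lambda\in\Lambda$, put

$$
L(m)=\mathbb E_*[mk]+\eta(Q(m)-\delta)+\zeta(\mathbb E_*[m]-1)+\lambda'(\mathbb E_*[mg]-\vec P).
$$

*Step 1: The objective in (4) equals $\inf_{\mathcal M}L$.* With $f=-(k+\zeta+\lambda'g)/\eta$, the claim is that

$$
\sup_{m\in\mathcal M}\mathbb E_*[mf-\phi(m)]=\mathbb E_*[\phi^\star(f)].
$$

The inequality "$\le$" follows from the definition of $\phi^\star$. For the reverse, let $\tau(x)$ be the maximizer of $sx-\phi(s)$ over $s\ge0$. It exists, is unique, and is nondecreasing in $x$. The function $m_n=\tau(f)\mathbf 1\{f\le n\}$ is bounded, so it lies in $\mathcal M$. As $\phi^\star\ge-\phi(0)$, monotone convergence gives

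$$
\mathbb E_*[m_nf-\phi(m_n)]=\mathbb E_*\big[(\phi^\star(f)+\phi(0))\mathbf 1\{f\le n\}\big]-\phi(0)\ \uparrow\ \mathbb E_*[\phi^\star(f)].
$$

This proves the claim. If $m$ is the density of some $F\in\mathcal N_\delta$ satisfying (1), then $L(m)\le\mathbb E^F[k]$. The right side of (4) is therefore at most $\underline K_\delta$.

*Step 2: For each real $t<\underline K_\delta$, some multipliers give $\inf_{\mathcal M}L\ge t$.* Define

$$
z(m)=(\mathbb E_*[mk],\,Q(m),\,\mathbb E_*[m],\,\mathbb E_*[mg]),\qquad
D=\mathbb R_+^2\times\{0\}\times\mathcal C,\qquad S=z(\mathcal M)+D.
$$

The set $S$ is nonempty, and it is convex because $Q$ is convex. To see that it is closed, suppose that $z(m_n)+e_n$ converges, with $e_n\in D$. Then $Q(m_n)$ is bounded, and hence so is $z(m_n)$. Along a subsequence, $z(m_n)$ converges to a point that lies in $S$ by Lemma A.1, and $e_n$ converges in $D$. The limit of the sum thus lies in $S+D=S$.

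Since $t<\underline K_\delta$, the point $z_0=(t,\delta,1,\vec P)$ is not in $S$. Strict separation gives $w=(\alpha,\eta,\zeta,\lambda)$ and $\varepsilon>0$ with

$$
w'(z-z_0)\ge\varepsilon\qquad\text{for all }z\in S.
$$

Because $S+D=S$, we have $\alpha\ge0$, $\eta\ge0$ and $\lambda\in\Lambda$.

By (3), $\mathbb E_*[mk]+Q(m)\ge-\mathbb E_*[\phi^\star(|k|)]>-\infty$ on $\mathcal M$. We may therefore add the same small positive number to $\alpha$ and to $\eta$ and still have $w'(z(m)-z_0)\ge0$ for all $m\in\mathcal M$. Dividing by the new $\alpha>0$ gives multipliers with $\eta>0$ and $\lambda\in\Lambda$ for which $L\ge t$ on $\mathcal M$.

Letting $t\uparrow\underline K_\delta$, whether this value is finite or $+\infty$, proves (4). $\blacksquare$
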